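# Learning DAGs from Few Root Causes under Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of directed acyclic graphs (DAGs) from noisy measurements of a linear structural equation model (SEM) with few root causes. The model is due to Misiakos, Wendler and Püschel, whose guarantees exclude measurement noise. We allow noise whose joint distribution is unknown, non-Gaussian and arbitrarily dependent across nodes. We prove that if the noise at each node has a strictly smaller range than a root cause, then every DAG can be learned in polynomial time, and the edge weights converge at the optimal rate $\sqrt{\log d/n}$. The threshold is sharp: at equal range, even the direction of a single edge is not identifiable. The algorithm uses complex zeros of moment generating functions and extends to non-Gaussian root causes of unknown distribution. For unbounded noise, the same zeros determine the critical tail decay for identifiability.

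## 1 Introduction

We consider learning a weighted DAG from data indexed by its nodes. In a linear SEM, each node is a linear combination of its parents plus an input. If the inputs are independent and non-Gaussian, the data distribution determines the DAG (Shimizu et al., 2006). Misiakos et al. (2023) call these inputs *root causes*. They propose a model in which few root causes are active, and both the inputs and the measurements are noisy.

Their theory covers only part of this model. Identifiability is proved without measurement noise, which would make the inputs dependent. Recovery is proved without any noise, for a combinatorial estimator and exponentially many samples. They list the lack of a convergence guarantee under noise among their limitations. The difficulty is a general one: with non-Gaussian measurement errors or hidden confounders, known results typically identify only part of the graph or restrict how the errors depend on each other (Section 4).

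In this paper we leave the dependence between the noise variables unrestricted. The moment generating function of a root cause has complex zeros, and adding independent noise cannot remove them. In the joint transform of the data, they extend to hyperplanes that record how the root cause propagates through the DAG. We show how to find these hyperplanes efficiently without knowing the node order.

**Contributions.** We determine how much noise DAG learning with few root causes can tolerate, and give an efficient algorithm that reaches this limit.

- We prove identifiability whenever the noise at each node has a smaller range than the root causes. Gaussian noise of any covariance may be added (Corollary 1).
- Our main result is a polynomial-time algorithm for this setting, with the optimal convergence rate (Theorem 2). It needs no degree bound, faithfulness or conditioning assumption. It remains polynomial with $O(1)$ active root causes per sample, where the noise variance can be of order $d$ times the root cause variance.
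- We extend the algorithm to root causes of unknown distribution (Theorem 3 and Corollary 2).
- We show that neither the range threshold nor the rate can be improved, and find the critical tail exponent for unbounded noise (Section 5).

## 2 Linear SEMs, Root Causes and Noise

We first recall the data model and prove a simple consequence of acyclicity. Then we state our noise assumption and illustrate the main idea.

**DAG.** Let $\mathbf A=(a_{ij})\in\mathbb R^{d\times d}$, $d\ge2$, be the weighted adjacency matrix of a DAG with unknown topological order. Its reflexive-transitive closure is
$$\mathbf T=(\mathbf I-\mathbf A)^{-1}=\mathbf I+\mathbf A+\dots+\mathbf A^{d-1}.$$
Row $j$ of $\mathbf T$ holds the total effects of node $j$. Data vectors are rows, coefficient vectors are columns, and $e_j$ is the $j$th unit column.

**Linear SEM.** We observe $n$ independent copies of
$$X=(C+N_c)\mathbf T+N_x,$$
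with root causes $C$, input noise $N_c$ and measurement noise $N_x$. Equivalently,
$$X=Y\mathbf T,\qquad Y=C+N,\qquad N=N_c+N_x(\mathbf I-\mathbf A).\tag{1}$$
We call $N$ the *effective noise*. It is the quantity that Misiakos et al. (2023) require to be negligible.

Throughout, $C_1,\dots,C_d$ and the vector $N$ are mutually independent. The coordinates of $N$ may depend on each other in any way, so $N$ can include nonlinear effects of hidden confounders. For a real random variable $Z$ we write $M_Z(z)=\mathbb E e^{zZ}$, for those $z\in\mathbb C$ where the expectation converges absolutely.

### 2.1 Residuals and few root causes

A linear combination of the data satisfies $Xw=Y(\mathbf Tw)$. The next lemma describes what remains of $X_j$ after the inputs at a set $P$ of nodes are eliminated.

**Lemma 1.** *Let $j\notin P$, and let $w$ be supported on $P\cup\{j\}$ with $w_j=1$. If $v=\mathbf Tw$ vanishes on $P$, then $v_j=1$. If $P$ also contains all parents of $j$, then $v=e_j$.*

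*Proof.* Let $S$ be the complement of $P$. Restricting $(\mathbf I-\mathbf A)v=w$ to $S$ gives $(\mathbf I-\mathbf A_{SS})v_S=e_j$, so $v_S=\sum_{k\ge0}\mathbf A_{SS}^ke_j$. By acyclicity, the positive powers of $\mathbf A_{SS}$ have zero diagonal. If $P$ contains the parents of $j$, then $\mathbf A_{SS}e_j=0$. ∎

We keep the root cause distribution of Misiakos et al. (2023), and let its parameter be unknown and node dependent.

**Definition 1 (Few root causes with narrow noise).** Let $p_0\in(0,\frac12]$, $\gamma\in(0,1)$ and $\sigma\ge0$. We require for every $j$:

1. $C_j$ is uniform on $[0,1]$ with probability $p_j\in[p_0,\frac12]$, and zero otherwise.
2. $N_j$ is the sum of two independent variables. The first takes values in a subinterval of $[-1,1]$ of length $1-\gamma$. The second is a centered Gaussian with variance at most $\sigma^2/\log(1/p_0)$.

Such noise need not be negligible. Its bounded part can have variance $(1-\gamma)^2/4$, whereas $\operatorname{Var}C_j\le p_j/3$.

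### 2.2 Example: Pollution model

Misiakos et al. (2023) motivate their model by cities that occasionally pollute a river network. Suppose that rainfall changes both the background pollution and the sensor errors at all cities. For two cities,
$$X_1=C_1+N_1,\qquad X_2=aX_1+C_2+N_2,$$
with $N_1$ and $N_2$ dependent. Regressing $X_2$ on $X_1$ is then biased in general.

For $p_1=0.1$, the function $M_{C_1}$ has a simple zero $z\approx3.90+3.95i$. By independence,
$$\mathbb E\big[e^{zX_1}(X_2-aX_1)\big]=M_{C_1}(z)\,\mathbb E\big[e^{zN_1}(C_2+N_2)\big]=0,$$
while $\mathbb E[e^{zX_1}X_1]=M'_{C_1}(z)M_{N_1}(z)$. So whenever $M_{N_1}(z)\neq0$,
$$a=\frac{\mathbb E[e^{zX_1}X_2]}{\mathbb E[e^{zX_1}X_1]}.$$
Thus $e^{zX_1}$ acts as an instrumental variable. In the general problem, we know neither the node order, nor the zeros, nor which of them the noise shares.

## 3 Learning the DAG

We first prove identifiability, then state the finite-sample guarantees, and finally outline the algorithm.

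### 3.1 Identifiability

The DAG is identifiable in a class of models if any two models in the class with the same distribution of $X$ have the same $\mathbf A$.

**Theorem 1.** *Let $(\mathbf A,C,N)$ and $(\mathbf A',C',N')$ generate the same distribution via (1). Suppose that for each $j$ there is $z_j\in\mathbb C$ with*
$$M_{C_j}(z_j)=0,\qquad M_{N_j'}(z_j)\ne0,$$
*and that $\mathbb Ee^{\lambda|C_j'|}$ and $\mathbb Ee^{\lambda|N_j'|}$ are finite for some $\lambda>|\operatorname{Re}z_j|$. Then $\mathbf A=\mathbf A'$.*

*Proof.* Order the nodes topologically for $\mathbf A'$. Assume inductively that $\mathbf T$ and $\mathbf T'$ agree in rows $1,\dots,j-1$. Put $w=(\mathbf I-\mathbf A')e_j$. Then $\mathbf Tw$ vanishes on $\{1,\dots,j-1\}$, so $(\mathbf Tw)_j=1$ by Lemma 1. Fix $k$, and for real $u$ define
$$R=Xw,\qquad V=X_k-T_{jk}R,\qquad F(u)=\mathbb Ee^{z_jR+iuV}.$$

In the second model, $R=C_j'+N_j'$, so $F$ is well defined. Also $V=(T'_{jk}-T_{jk})C_j'+V_0$, with $(N_j',V_0)$ independent of $C_j'$. Hence
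$$F(u)=M_{C_j'}\big(z_j+iu(T'_{jk}-T_{jk})\big)\,\mathbb Ee^{z_jN_j'+iuV_0}.$$
The last factor is continuous in $u$ and nonzero at $u=0$.

In the first model, $C_j$ has coefficient $1$ in $R$ and $0$ in $V$. So $F(u)$ has the factor $M_{C_j}(z_j)$ and vanishes for all $u$.

If $T'_{jk}\ne T_{jk}$, the analytic function $M_{C_j'}$ therefore vanishes on a segment. This contradicts $M_{C_j'}(0)=1$. ∎

**Corollary 1.** *The DAG is identifiable in each of the following classes.*

*(a) All models that satisfy Definition 1 for some $p_0,\gamma,\sigma$.*

*(b) All models for which there is an $r>0$ such that, for every $j$, the moments $\mathbb Ee^{r|C_j|}$ and $\mathbb Ee^{r|N_j|}$ are finite, $M_{C_j}$ has a zero in $|z|<r$, and $M_{N_j}$ has none there.*

*Proof.* For (a), Lemma 3 in Appendix A gives a zero of $M_{C_j}$ at which the transform of the bounded part of $N_j'$ is nonzero. The Gaussian factor never vanishes. For (b), apply Theorem 1 with the model of smaller $r$ as the first model. ∎

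By Hadamard's factorization theorem, the transform of every non-constant, non-Gaussian, sub-Gaussian variable has a zero. So (b) includes all such root causes under Gaussian noise, as well as under noise whose zeros lie farther out.

### 3.2 Polynomial-time recovery

Let $\alpha\ge1+\max_i\sum_j|a_{ij}|$ be a bound on the outgoing weights, and let $\varepsilon,\delta\in(0,\frac12]$. Running times count arithmetic operations and evaluations of elementary and Lambert functions.

**Theorem 2 (Main result).** *Fix $\gamma$ and $\sigma$. There are a constant $c=c(\gamma,\sigma)$ and an algorithm such that the following holds for every DAG and every model satisfying Definition 1. Given $p_0,\alpha,\varepsilon,\delta$ and*
$$n\ \ge\ \Big(\frac d{p_0\delta}\Big)^c+\frac{\alpha^4}{p_0^c}\cdot\frac{\log(d/\delta)}{\varepsilon^2}$$
*samples, the algorithm runs in time polynomial in $n$. With probability at least $1-\delta$, it returns $\widehat{\mathbf A}$ with $\max_{i,j}|\hat a_{ij}-a_{ij}|\le\varepsilon$.*

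*Proof.* See Appendix A, where it is deduced from Theorem 3 below. ∎

If all edge weights exceed $2\varepsilon$ in magnitude, thresholding at $\varepsilon$ recovers the edge set exactly.

The algorithm uses only a few properties of the model. Multiplying the data by a constant leaves $\mathbf A$ unchanged, so we may place the relevant zeros in the unit disk.

Fix $K\ge256$ and an integer $1\le q<K$. A *probe* is a nonempty set of at most $K$ points in the closed unit disk. A family $\mathcal Z$ of probes is *listable* if, for each $h\in(0,1]$, we can list in polynomial time at most $(K/h)^2$ of its members so that every $Z\in\mathcal Z$ has a listed probe whose points all lie within $h$ of $Z$.

**Definition 2 (Separation).** A model is *$(K,q)$-separated* by a listable family $\mathcal Z$ if for every $j$:

- **(S1)** $\mathbb Ee^{16|C_j|}\le K$ and $\mathbb Ee^{16|N_j|}\le K$.
- **(S2)** Some probe in $\mathcal Z$ consists of zeros of $M_{C_j}$.
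- **(S3)** Every probe in $\mathcal Z$ contains a point $z$ with $|M_{N_j}(z)|\ge1/K$.
- **(S4)** For $|z|\le2$ and real $|y|\le1/K$, we have $\max_{0\le l\le q}|M_{C_j}(z+ily)|\ge(|y|/K)^q$.

Condition (S4) is a quantitative bound $q$ on the multiplicity of the zeros. Only the one-dimensional marginals of $N$ appear in the definition.

**Theorem 3.** *Let a model be $(K,q)$-separated by $\mathcal Z$, with $K,q,\mathcal Z$ known. Then the conclusion of Theorem 2 holds with*
$$n=(Kd/\delta)^{O(q)}+K^{O(q)}\,(\alpha^2/\varepsilon)^{2q}\log(d/\delta),$$
*where the implied constants are absolute.*

*Proof.* See Appendix B. ∎

**Corollary 2 (Unknown root cause distributions).** *Fix $K_0$ and $\gamma\in(0,1)$. Suppose that (S1) holds with $K_0$, every $M_{C_j}$ has a zero in $|z|\le1-\gamma$, and no $M_{N_j}$ has a zero in $|z|<1$. Then $\mathbf A$ can be learned to entrywise error $\varepsilon$ with probability $1-\delta$, using time and samples polynomial in $d,\alpha,1/\varepsilon,1/\delta$.*

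*Proof.* See Appendix A. ∎

### 3.3 The algorithm

The algorithm learns one row of $\mathbf T$ per round. It has three components.

**Certifying a row.** For each remaining node $j$, we form a residual as in Lemma 1. It contains $C_j$ with coefficient close to one, even if some parents of $j$ have not been eliminated. We collect all slopes along which the empirical joint transform of the residual and a second variable nearly vanishes. This set contains the slope produced by $C_j$. If the set is small, that slope is certified.

**Controlling errors.** Certified nodes need not arrive in topological order, and eliminating them in order of arrival could amplify errors exponentially. We therefore rebuild the eliminated set in every round. A node is admitted only if its residual has bounded second moment and is nearly free of all other learned root causes. The errors then do not accumulate.

**Refining.** After $d$ rounds, all residuals are close to the coordinates of $Y$. We estimate the slopes between them once more on fresh data. Each of these problems has constants independent of $d$, which gives the factor $\log d$.

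## 4 Related work

**Few root causes.** Besides Misiakos et al. (2023), Misiakos and Püschel (2025) prove consistency of a likelihood estimator for time series with independent Laplace inputs. Neither guarantee allows measurement noise.

**Measurement error and confounding.** For linear non-Gaussian SEMs with mutually independent measurement errors, Zhang et al. (2018) and Dai et al. (2022) identify an ordered grouping of the nodes. Work on confounding assumes independent latent factors (Hoyer et al., 2008; Schkoda et al., 2024), graphical restrictions on the dependence (Wang and Drton, 2023; Tramontano et al., 2024), or mean independence (Mesters et al., 2026). We allow every pair of nodes to be confounded, and restrict the marginals of the noise instead.

**Noisy ICA.** Polynomial-time independent component analysis (ICA) is known under Gaussian noise (Arora et al., 2012; Belkin et al., 2013). Gassiat et al. (2022) prove identifiability under unknown noise that splits into two independent blocks. We know of no earlier polynomial-time consistent algorithm for the noise in Definition 1.

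**Zeros of transforms.** Separating convolution factors by their zero sets is an established idea in blind deconvolution (Lane and Bates, 1987). Xiao et al. (2026) use real and complex zeros to construct moment identities in overcomplete ICA, and the identity in Section 2.2 is of this kind. Jin et al. (2025) use cumulants of non-Gaussian treatment noise to reduce nuisance bias to high order. Our sequential use of residuals follows DirectLiNGAM (Shimizu et al., 2011), and our sets of slopes follow the test inversion of Anderson and Rubin (1949). What is new here is the sharp noise thresholds and the certified, stable recovery of the entire DAG.

## 5 Lower Bounds

We now examine the range, the tails and the convergence rate in turn.

### 5.1 Range of the noise

**Proposition 1.** *With $\gamma=\sigma=0$ in Definition 1, the DAGs $1\to2$ and $2\to1$ with unit weight can generate the same distribution.*

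*Proof.* Let $G_1,G_2,G_3$ be independent root causes with the same $p$, and let $X=(G_1+G_3,\ G_1+G_2)$. This is (1) for $1\to2$ with $C=(G_1,G_2)$ and $N_x=(G_3,0)$. It is also (1) for $2\to1$ with $C=(G_3,G_1)$ and $N_x=(0,G_2)$. In both cases $N_c=0$. The effective noises are $(G_3,-G_3)$ and $(-G_2,G_2)$, whose coordinates have range $1$. ∎

The same example shows that Corollary 1(b) fails if the nearest zeros of the noise and the root causes may have equal modulus.

### 5.2 Tails of the noise

Suppose all $p_j$ equal a fixed $p\in(0,\frac12)$. Define
$$M_p(z)=1-p+p\,\frac{e^z-1}{z},\qquad\lambda_*=\min\{\operatorname{Re}z:M_p(z)=0\}.$$
This minimum exists and is positive. For $p=0.1$ it is about $3.9$. Consider the class of all models whose noise satisfies
$$\mathbb Ee^{\lambda|N_j|}\le1+\kappa\quad\text{for all }j.\tag{2}$$

**Theorem 4.** *If $\lambda>\lambda_*$, the DAG is identifiable in this class for all $d$, provided $\kappa$ is small enough in terms of $p$. If $0<\lambda<\lambda_*$, it is not identifiable for any $\kappa>0$. In that case, for all sufficiently small $a\neq0$, the empty DAG on two nodes and both DAGs with one edge of weight $a$ can generate the same distribution.*

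*Proof.* See Appendix C. ∎

Condition (2) implies $\mathbb E|N_j|\le\kappa/\lambda$. So a bound on the average noise magnitude, as in Misiakos et al. (2023), cannot by itself ensure identifiability, however small it is.

### 5.3 Convergence rate

**Proposition 2.** *Fix $p_0,\gamma$ and $\sigma>0$. For large $d$, any estimator with entrywise error at most $\varepsilon\le\frac12$ with probability $\frac12$ under Definition 1 needs $n=\Omega(\varepsilon^{-2}\log d)$ samples, even for $\alpha=3$.*

*Proof.* Let $N$ have independent Gaussian coordinates of variance $s^2=\sigma^2/\log(1/p_0)$. Let $P_0$ be the data distribution for the empty DAG, and $P_k$ that for the single edge $1\to k$ of weight $3\varepsilon$. Conditioning on $Y_1$ and $C_k$ gives
$$\mathrm{KL}(P_k\|P_0)\le\frac{9\varepsilon^2(1+s^2)}{2s^2}.$$
An $\varepsilon$-accurate estimate determines $k\in\{2,\dots,d\}$, so the claim follows from Fano's inequality. ∎

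## 6 Broader Impact and Limitations

Our results show that a linear SEM can be learned without a model for its noise. A causal reading of the DAG still depends on the assumptions: linearity, and root causes that are independent of each other and of the noise. The comparison between root causes and noise is made in the given units, so the nodes cannot be standardized separately.

The contribution is theoretical, and we report no experiments. The polynomial exponents are large, and the dependence on $\gamma$ comes from a compactness argument. Optimality refers to the factor $\varepsilon^{-2}\log d$. We do not claim it for the first term of the sample bound or for the dependence on $p_0$ and $\alpha$.

## 7 Conclusion

We showed that a DAG can be learned from few root causes under noise of unknown joint distribution, as long as the noise at each node is narrower than a root cause. Up to this sharp threshold, learning takes polynomial time and attains the parametric rate. The algorithm rests on the complex zeros of the root cause distribution, which also determine how light the tails of unbounded noise must be.

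## Appendix A: Separation Assumption

We verify Definition 2 in the settings of Theorem 2 and Corollary 2.

### A.1 Few root causes

**Lemma 2.** *For $p\in(0,\frac12]$, the function $M_p$ has distinct zeros $z_1(p),z_2(p),\dots$ in the upper half-plane with these properties:*

1. *$|z_k(p)|\le2\log(1/p)+4\pi k+3$, and $|z_k(p)|=2\pi k+O(\log k)$ as $k\to\infty$ for fixed $p$.*
2. *Each $z_k$ is $5$-Lipschitz as a function of $\log\frac{1-p}p$.*
3. *$\operatorname{Im}z_1(p)\to\pi$ as $p\to0$.*

*Moreover, for all $z\in\mathbb C$,*
$$|M_p(z)|+|M_p'(z)|\ge\frac1{2(1+|z|)}.\tag{3}$$

*Proof.* Put $\omega=(1-p)/p\ge1$ and $x=\log\omega-1/\omega$. The map
$$\zeta\mapsto x+(2k-1)\pi i+\operatorname{Log}\zeta$$
sends the half-plane $\operatorname{Im}\zeta\ge\pi$ into itself and contracts it by the factor $1/\pi$. Its fixed point $\zeta_k$ satisfies $e^{\zeta_k}=-e^x\zeta_k$, so $-\zeta_k$ is a value of the Lambert function. Then $z_k=\zeta_k+1/\omega$ satisfies $e^{z_k}=1-\omega z_k$, which means $M_p(z_k)=0$. The imaginary part of $z_k$ lies in $((2k-1)\pi,2k\pi)$, so the zeros are distinct.

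Property 1 follows from the fixed-point equation, using $|x|\le\log(1/p)+1$ and $\log|\zeta_k|\le|\zeta_k|/2$. For property 2, $\zeta_k$ is $2$-Lipschitz in $x$, while $x$ and $1/\omega$ are $2$- and $1$-Lipschitz in $\log\omega$. For property 3, $\operatorname{Re}\zeta_1\ge x\to\infty$, so $\operatorname{Im}\zeta_1=\pi+\arg\zeta_1\to\pi$.

Finally, differentiating $zM_p(z)$ gives
$$(1-z)M_p(z)+zM_p'(z)=1-(1-p)z.$$
If $|\operatorname{Im}z|\ge1$, the right side has modulus at least $\frac12$, which gives (3). Otherwise $\operatorname{Re}M_p(z)\ge1-p\ge\frac12$. ∎

The next lemma is the source of the range threshold. Narrower noise has too few zeros to share all those of a root cause.

**Lemma 3.** *For each $\gamma\in(0,1)$ there are $J$ and $\mu>0$ with the following property. For every $p\in(0,\frac12]$ and every variable $G$ with values in a subinterval of $[-1,1]$ of length $1-\gamma$, some $k\le J$ satisfies*
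$$|M_G(z_k(p))|\ge\mu e^{-|z_k(p)|}.$$

*Proof.* We first show that $M_G$ cannot vanish at all the $z_k(p)$. Shift $G$ so that its interval is centered at zero, which does not change the zeros. Then $|M_G(z)|\le e^{(1-\gamma)|\operatorname{Re}z|/2}$. If $\mathfrak n(t)$ counts the zeros in $|z|\le t$, Jensen's formula gives
$$\int_0^r\frac{\mathfrak n(t)}t\,dt\le\frac{(1-\gamma)r}{\pi}.$$
If all $z_k(p)$ were zeros, so would be their conjugates. Lemma 2 would then give $\mathfrak n(t)\ge(1-o(1))t/\pi$, a contradiction.

Next choose $p_\gamma\in(0,\frac12)$ such that $\operatorname{Im}z_1(p)\le\pi/(1-\gamma/2)$ for $p\le p_\gamma$. For these $p$, the arguments of $e^{z_1G}$ lie in an arc shorter than $\pi$. Projecting on its midpoint direction gives
$$|M_G(z_1)|\ge e^{-|z_1|}\cos\Big(\frac\pi2\cdot\frac{1-\gamma}{1-\gamma/2}\Big).$$

For $p\in[p_\gamma,\frac12]$, the pairs consisting of $p$ and the law of $G$ form a compact set under weak convergence. The functions $|M_G(z_k(p))|$, $k\ge1$, are continuous on this set and have no common zero. So finitely many of them have a maximum bounded away from zero. ∎

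*Proof of Theorem 2.* Take $J,\mu$ from Lemma 3 and put $\rho=2\log(1/p_0)+4\pi J+3$. Multiply the data by $\rho$ and use the probes
$$\{z_1(p)/\rho,\dots,z_J(p)/\rho\},\qquad p\in[p_0,\tfrac12].$$
By Lemma 2 they lie in the unit disk, satisfy (S2), and can be listed to accuracy $h$ with $O(\rho/h)$ members.

The moments in (S1) are at most $2e^{16\rho+128s^2\rho^2}$, where $s^2=\sigma^2/\log(1/p_0)$. By Lemma 3, (S3) holds with the lower bound $\mu e^{-\rho-s^2\rho^2/2}$.

For (S4), let $f(z)=M_{p_j}(\rho z)$ and $\beta=1/(2+4\rho)$. By (3), $|f|+|f'|\ge\beta$ on $|z|\le2$. Also $|f''|\le\rho^2e^{2\rho}$ on $|\operatorname{Re}z|\le2$. So either $|f(z)|\ge\beta/2$, or Taylor's formula gives
$$|f(z+iy)-f(z)|\ge\beta|y|/4\qquad\text{for }|y|\le\beta/(2\rho^2e^{2\rho}).$$
Hence (S4) holds with $q=1$ once $K\ge8\rho^2e^{2\rho}/\beta$.

All requirements are met by $K=p_0^{-c'}$ for some $c'=c'(\gamma,\sigma)$. Now apply Theorem 3 with $q=1$. ∎

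### A.2 Unknown distributions

**Lemma 4.** *Condition (S1) implies (S4) with $q=\lfloor\log_2K\rfloor$.*

*Proof.* The function $f(z)=M_{C_j}(3z)$ is analytic and bounded by $K$ on $|z|\le4$, and $f(0)=1$. By Jensen's formula it has at most $q$ zeros $a_i$ in $|z|<2$, counted with multiplicity.

Divide $f$ by the Blaschke product $\prod_i2(z-a_i)/(4-\bar a_iz)$. The quotient $g$ is zero-free on $|z|<2$, with $|g|\le K$ and $|g(0)|\ge1$. Harnack's inequality for $\log(K/|g|)$ gives $|g|\ge K^{-2}$ on $|z|\le1$. On this disk, therefore,
$$|f(z)|\ge K^{-2}\prod_i\frac{|z-a_i|}3.$$

For $z,y$ as in (S4), the $q+1$ points $(z+ily)/3$ lie in the unit disk. One of them has distance at least $|y|/6$ from all $a_i$. At that point $|f|\ge K^{-2}(|y|/18)^q\ge(|y|/K)^q$, because $q\ge8$ and $K^{3/4}\ge18$. ∎

*Proof of Corollary 2.* Use all singletons in $|z|\le1-\gamma$ as probes. Harnack's inequality for $\log(K_0/|M_{N_j}|)$ on the unit disk gives $|M_{N_j}|\ge K_0^{-2/\gamma}$ at these points. Take $K=\max(256,K_0^{2/\gamma})$, and apply Lemma 4 and Theorem 3. ∎

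## Appendix B: Polynomial-Time Recovery

We prove Theorem 3. The three subsections correspond to the components in Section 3.3.

Put $\nu=K^{-4}$. By (S1) and Cauchy–Schwarz, $\mathbb Ee^{8|Y_k|}\le K$. By convexity,
$$\mathbb Ee^{8G}\le K\quad\text{for every convex combination }G\text{ of the }|Y_k|\text{ and }|N_k|.\tag{4}$$

### B.1 Certifying a slope

The subroutine $\mathrm{Slope}(R,V;B,\eta,\delta_0)$ has parameters $B\ge1$ and $\eta,\delta_0\in(0,1)$. Set
$$L=\frac{2K^3}{\delta_0},\qquad m=\Big\lceil(12KL)^2\Big(\frac{6BK^5}\eta\Big)^{2q}\Big\rceil,\qquad h=m^{-1/2},\qquad u=\frac\nu B.$$
It receives $m$ independent samples of a pair $(R,V)$. We write $\widehat{\mathbb E}$ for the sample mean.

1. Reject if $\widehat{\mathbb E}e^{6|R|}>L$.
2. Define $\widehat F_l(z)=\widehat{\mathbb E}e^{zR+iluV}$ for $l=0,\dots,q$.
3. Take $h$-dense grids in $[-B,B]$ and $[1-2\nu,1+2\nu]$, and list the probes to accuracy $h$. Let $\mathcal B$ be the set of $b$ in the first grid for which some $s$ in the second grid and some listed probe $Z$ satisfy
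$$|\widehat F_l(sz-ilub)|\le5Lh\qquad\text{for all }z\in Z\text{ and }0\le l\le q.\tag{5}$$
4. Reject if $\mathcal B$ is empty or has diameter above $2\eta/3$. Otherwise return any element of $\mathcal B$.

The running time is polynomial in $m$. All arguments in (5) have modulus at most $1+2\nu+q\nu\le2$.

**Lemma 5.** *Let $R=Yv$ and $V=Yf$, with $|v_j-1|\le\nu$ and $\|f\|_1\le B/2$. Put $b^*=f_j/v_j$. With probability at least $1-\delta_0$, both of the following hold.*

*(a) If Slope returns $b$, then $|b-b^*|\le\eta$.*

*(b) If $\|v-e_j\|_1\le\nu$, then Slope does not reject.*

Part (a) makes no assumption on the other entries of $v$, so $R$ need not have the exponential moments used by the subroutine.

*Proof.* (a) Let $Z^*$ be a probe of zeros of $M_{C_j}$. Put $s^*=1/v_j$ and $R_0=s^*R-C_j$. Note that $|s^*-1|\le2\nu$ and $|b^*|\le B$. For $z\in Z^*$,
$$\widehat F_l(s^*z-ilub^*)=\widehat{\mathbb E}\Big[e^{zC_j}\,e^{zR_0+ilu(V-b^*R)}\Big].\tag{6}$$
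Neither $R_0$ nor $V-b^*R$ involves $C_j$. Condition on the sampled values of $N$ and of all $C_k$ with $k\ne j$. The summands in (6) are then independent with mean zero. So the conditional second moment of (6) is at most $K\Omega/m$, where $\Omega=\widehat{\mathbb E}e^{2|R_0|}$.

There are at most $K^2$ pairs $(z,l)$. By Markov's inequality, all the values (6) have modulus at most $h\sqrt{L\Omega}$, except with probability $K^3/L=\delta_0/2$. Also $\widehat{\mathbb E}e^{4|C_j|}\le L$, except with probability $K/L$.

Suppose these events hold and step 1 passes. Since $2|R_0|\le3|R|+2|C_j|$, Cauchy–Schwarz gives $\Omega\le L$. So the values (6) have modulus at most $Lh$.

Step 1 also ensures that each $\widehat F_l$ is $L$-Lipschitz on $|z|\le2$. Rounding $Z^*,s^*,b^*$ to the list and the grids moves each argument by at most $4h$. Thus $\mathcal B$ contains a point within $h\le\eta/3$ of $b^*$. Together with step 4, this proves (a).

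(b) Now $\|v\|_1\le4/3$, so $\mathbb Ee^{6|R|}\le K$ by (4). Step 1 passes except with probability $K/L$, and then $\mathcal B$ is nonempty by the proof of (a).

Let $F_l=\mathbb E\widehat F_l$. On the circle $|z|=3$ we have $\mathbb E|\widehat F_l-F_l|\le h\sqrt K$. Cauchy's integral formula gives
$$\mathbb E\sup_{|z|\le2}|\widehat F_l-F_l|\le3h\sqrt K.$$
So all these suprema are at most $Lh$, except with probability $3K^{3/2}/L$. The four failure probabilities sum to less than $\delta_0$.

Take $b\in\mathcal B$, with $s$ and $Z$ as in (5). By (S3), choose $z\in Z$ with $|M_{N_j}(z)|\ge1/K$. For each $l$, put $\beta=szv+ilu(f-bv)\in\mathbb C^d$. Then
$$F_l(sz-ilub)=\mathbb Ee^{Y\beta}=M_{C_j}(\beta_j)\,\mathbb Ee^{zN_j+Q},\tag{7}$$
where $Q=(\beta_j-z)N_j+\sum_{k\ne j}\beta_kY_k$.

We have $\|\beta-ze_j\|_1\le4\nu+2q\nu\le6K\nu$. So $|Q|\le6K\nu G$ for some $G$ as in (4), and convexity gives $|e^Q-1|\le6K\nu e^G$. Consequently,
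$$\big|\mathbb Ee^{zN_j+Q}-M_{N_j}(z)\big|\le6K\nu\,\mathbb Ee^{|N_j|+G}\le6K^2\nu\le\frac1{2K}.$$
The last factor in (7) therefore has modulus at least $1/(2K)$. The left side has modulus at most $6Lh$. With $y=uv_j(b^*-b)$, we obtain
$$|M_{C_j}(sv_jz+ily)|\le12KLh\qquad\text{for }l=0,\dots,q.$$

Here $|sv_jz|\le2$ and $|y|\le3\nu\le1/K$. So (S4) gives $|y|\le K(12KLh)^{1/q}$, and
$$|b-b^*|\le2BK^5(12KLh)^{1/q}\le\eta/3.$$
This holds for every $b\in\mathcal B$, so step 4 does not reject. ∎

### B.2 Learning the rows

Put $D=K^2d$. From a first batch of $\lceil64d^2K^5/\delta\rceil$ samples, compute $\widehat\Sigma=\widehat{\mathbb E}[X^\top X]$. Write $\|w\|_{\widehat\Sigma}^2=w^\top\widehat\Sigma w$.

**Lemma 6.** *With probability at least $1-\delta/4$, for all $w$ and $j$,*
$$\|\mathbf Tw\|_2\le2K\|w\|_{\widehat\Sigma},\qquad\|(\mathbf I-\mathbf A)e_j\|^2_{\widehat\Sigma}\le2K.\tag{8}$$

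*Proof.* Let $z$ be a zero of $M_{C_j}$ with $|z|\le1$, and let $\Delta$ be the difference of two independent copies of $C_j$. Then $\mathbb Ee^{z\Delta}=0$, so
$$1\le\mathbb E|e^{z\Delta}-1|\le\mathbb E\big[|\Delta|e^{|\Delta|}\big]\le K\sqrt{2\operatorname{Var}C_j}.$$
By independence, $\mathbb E[Y^\top Y]\succeq\operatorname{Cov}(C)\succeq\mathbf I/(2K^2)$.

The second and fourth moments of each $Y_j$ are at most $K$. By Markov's inequality, with probability $1-\delta/4$ the matrix $\widehat{\mathbb E}[Y^\top Y]$ is within $1/(4K^2)$ of its mean in Frobenius norm. Both claims now follow from $\widehat\Sigma=\mathbf T^\top\widehat{\mathbb E}[Y^\top Y]\mathbf T$. ∎

Assume (8) from now on. Compute a matrix $\mathbf S$ with $\mathbf S^\top\widehat\Sigma\mathbf S=\mathbf I$.

The algorithm maintains a set $\mathcal L$ of learned nodes, initially empty, and a row vector $\hat t_k$ for each $k\in\mathcal L$. We will prove the following invariant: for some $\lambda_k\in[\frac12,2]$,
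$$|\hat t_kw-\lambda_k(\mathbf Tw)_k|\le D^{-6}\qquad\text{whenever }\|w\|^2_{\widehat\Sigma}\le4K.\tag{9}$$

For $P\subseteq\mathcal L$ and $j\notin P$, call $w$ *admissible for $j$* if it is supported on $P\cup\{j\}$, has $w_j=1$, and satisfies
$$\|w\|_{\widehat\Sigma}^2+D^{10}\sum_{k\in\mathcal L\setminus\{j\}}(\hat t_kw)^2\le4K.\tag{10}$$
Finding such a vector, or deciding that none exists, is a least-squares problem.

Each of the $d$ rounds proceeds as follows.

1. Reset $P=\emptyset$. While some $k\in\mathcal L\setminus P$ has an admissible vector, store one as $w^{(k)}$ and add $k$ to $P$.
2. Draw a fresh batch. For each $j\notin\mathcal L$ that has an admissible vector $w$, compute
$$b_l=\mathrm{Slope}\big(Xw,\ X\mathbf Se_l;\ D,\ D^{-7},\ \delta/(4d^3)\big),\qquad l=1,\dots,d.$$
3. Choose a $j$ for which no call rejected. Set $\hat t_j=(b_1,\dots,b_d)\mathbf S^{-1}$ and add $j$ to $\mathcal L$.

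**Lemma 7.** *Assume (9). At any point of a round, the following hold for $j\notin P$.*

*(a) If $w$ is admissible for $j$, then $v=\mathbf Tw$ satisfies*
$$\|v\|_1\le D,\qquad\sum_{k\in\mathcal L\setminus\{j\}}|v_k|\le D^{-4},\qquad|v_j-1|\le2D^{-3}.$$

*(b) If $P$ contains all parents of $j$, then an admissible $w$ exists, and every such $w$ satisfies $\|\mathbf Tw-e_j\|_1\le2D^{-3}$.*

*Proof.* By (8) and (10), $\|v\|_1\le4K^{3/2}\sqrt d\le D$. By (9) and (10), $|v_k|\le6\sqrt K D^{-5}$ for $k\in\mathcal L\setminus\{j\}$. Summing gives the second bound.

For the third bound, we use induction on $|P|$. Let $\mathbf W_P$ have the columns $w^{(k)}$, $k\in P$, and let $\mathbf U_P$ consist of the rows of $\mathbf T\mathbf W_P$ indexed by $P$. By induction, each column of $\mathbf U_P-\mathbf I$ has $\ell_1$-norm at most $3D^{-3}\le\frac12$. So $x=\mathbf U_P^{-1}v_P$ exists and $\|x\|_1\le2D^{-4}$.

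The vector $w'=w-\mathbf W_Px$ satisfies the hypotheses of Lemma 1. (For $P=\emptyset$, take $w'=w$.) Moreover,
$$\|\mathbf Tw-\mathbf Tw'\|_1\le D\|x\|_1\le2D^{-3}.$$
Lemma 1 now gives the third bound in (a) and the bound in (b).

For existence in (b), take $w=(\mathbf I-\mathbf A)e_j$. By (8) and (9), the left side of (10) is at most $2K+dD^{-2}\le4K$. ∎

**Proposition 3.** *Given (8), with probability at least $1-\delta/4$ all $d$ rounds are completed and (9) holds for every node.*

*Proof.* Suppose (9) holds at the start of a round. The vectors in step 2 depend only on earlier batches. Lemma 5 applies to every call, since $2D^{-3}\le\nu$ and $\|\mathbf T\mathbf Se_l\|_1\le2K\sqrt d\le D/2$. There are at most $d^3$ calls in total. A union bound lets us assume that the conclusions of Lemma 5 hold for all of them.

*The round is completed.* After step 1, let $j$ be the first node outside $P$ in a topological order. Its parents lie in $P$, so it has an admissible vector by Lemma 7(b). Since step 1 has stopped, $j\notin\mathcal L$. By Lemmas 7(b) and 5(b), none of its calls rejects.

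*The invariant is preserved.* Let $j$ be whichever node step 3 chooses, and let $\lambda_j=1/(\mathbf Tw)_j$. By Lemma 5(a), $|b_l-\lambda_j(\mathbf T\mathbf S)_{jl}|\le D^{-7}$ for all $l$. If $\|w'\|^2_{\widehat\Sigma}\le4K$, then $\|\mathbf S^{-1}w'\|_2\le2\sqrt K$, and so
$$|\hat t_jw'-\lambda_j(\mathbf Tw')_j|\le2\sqrt{Kd}\,D^{-7}\le D^{-6}.\qquad∎$$

### B.3 Refinement

Run step 1 once more, now with all nodes learned. By Lemma 7(b), it ends with all nodes in $P$. Let $\mathbf W$ have the columns $w^{(1)},\dots,w^{(d)}$, and put $\mathbf U=\mathbf T\mathbf W$. By Lemma 7(a), each column of $\mathbf U-\mathbf I$ has $\ell_1$-norm at most $3D^{-3}\le\nu$.

Set
$$\eta=\min\Big\{\frac1{8d},\frac\varepsilon{16\alpha^2}\Big\}.$$
Draw $\lceil8\log(4d^2/\delta)\rceil$ fresh batches. On each batch, run $\mathrm{Slope}(Xw^{(j)},Xw^{(k)};4,\eta,\frac14)$ for all $j\ne k$, recording a rejection as $0$. Let $H_{jk}$ be the median over the batches, and let $H_{jj}=1$.

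Finally, scale each column of $\mathbf W\mathbf H^{-1}$ so that its diagonal entry is $1$. Define $\widehat{\mathbf A}$ by calling the result $\mathbf I-\widehat{\mathbf A}$.

*Proof of Theorem 3.* By Lemma 5, each call returns a value within $\eta$ of $U_{jk}/U_{jj}$ with probability at least $\frac34$. By Hoeffding's inequality, all medians have this accuracy except with probability $\delta/4$. On this event,
$$\mathbf H=\Lambda^{-1}\mathbf U+\Delta,$$
where $\Lambda$ is the diagonal part of $\mathbf U$ and the entries of $\Delta$ are at most $\eta$ in magnitude.

The entries of $\Lambda$ and the column $\ell_1$-norms of $\mathbf U^{-1}$ are at most $2$. So $\Delta'=\Lambda\Delta\mathbf U^{-1}$ has entries at most $4\eta$. Since $4d\eta\le\frac12$, the Neumann series gives $(\mathbf I+\Delta')^{-1}=\mathbf I+\Delta''$, with entries of $\Delta''$ at most $8\eta$.

Using $\mathbf H=\Lambda^{-1}(\mathbf I+\Delta')\mathbf U$ and $\mathbf W=(\mathbf I-\mathbf A)\mathbf U$, we get
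$$\mathbf W\mathbf H^{-1}=(\mathbf I-\mathbf A+\Gamma)\Lambda,\qquad\Gamma=(\mathbf I-\mathbf A)\Delta''.$$
The entries of $\Gamma$ are at most $8\alpha\eta\le\frac12$. Scaling the columns removes $\Lambda$. Hence $\hat a_{jj}=0$, and for $i\ne j$,
$$|\hat a_{ij}-a_{ij}|=\frac{|\Gamma_{ij}+a_{ij}\Gamma_{jj}|}{|1+\Gamma_{jj}|}\le16\alpha^2\eta\le\varepsilon.$$

The total failure probability is at most $3\delta/4$. Section B.2 uses $(Kd/\delta)^{O(q)}$ samples, and the refinement uses $K^{O(q)}\eta^{-2q}\log(d/\delta)$. These add up to the stated bound. Every step takes time polynomial in that number. ∎

## Appendix C: Critical Tail Exponent

We prove Theorem 4. If $\operatorname{Re}z\le0$, then $|M_p(z)-(1-p)|\le p<1-p$, so $z$ is not a zero. In each bounded vertical strip, $M_p(z)\to1-p$ as $|\operatorname{Im}z|\to\infty$, so the strip contains finitely many zeros. Zeros exist by Lemma 2. Thus $\lambda_*$ is positive and is attained at some zero $z_*$.

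**The case $\lambda>\lambda_*$.** For real $x$ we have $|e^{z_*x}-1|\le|z_*|(e^{\lambda|x|}-1)/\lambda$. So (2) gives
$$|M_{N_j}(z_*)-1|\le\kappa|z_*|/\lambda.$$
For $\kappa\le\lambda_*/|z_*|$ this is less than $1$, and Theorem 1 applies with all $z_j=z_*$.

**The case $\lambda<\lambda_*$.** We use the weighted form of Wiener's lemma (Gelfand et al., 1964):

> Let $\mu=c\delta_0+f(x)\,dx$ with $c\ne0$ and $\int e^{r|x|}|f(x)|\,dx<\infty$. If $\int e^{zx}d\mu(x)\ne0$ throughout $|\operatorname{Re}z|\le r$, then $\mu$ has a convolution inverse $\mu^{-1}$ with $\int e^{r|x|}\,d|\mu^{-1}|(x)<\infty$.

Choose $\lambda<\lambda_1<\lambda_2<\lambda_3<\lambda_*$. Apply the lemma with $r=\lambda_3$ to the law $\mu$ of a root cause. The inverse is real, by uniqueness. Let $\mu_a$ and $\mu_a^{-1}$ be the images of $\mu$ and $\mu^{-1}$ under $t\mapsto t(1,a)\in\mathbb R^2$.

Let $g$ be a mixture of two probability densities on $\mathbb R^2$, proportional to $e^{-s|x|}$ and $e^{-\lambda_2|x|}$. Take $s>\lambda_2$ large, and give the second component a small positive weight, so that
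$$\int(e^{\lambda_1|x|}-1)\,g(x)\,dx\le\kappa/2.$$
There are constants $c_1,c_2>0$ such that, for all $x$ and all $|y|,|y'|\le2$,
$$g(x)\ge c_1e^{-\lambda_2|x|},\qquad|g(x-y)-g(x-y')|\le c_2|y-y'|e^{-\lambda_2|x|}.$$
So for $|a|\le1$, the function $f_a=g*(\mu_0-\mu_a)$ has integral zero and satisfies $|f_a(x)|\le c_2|a|e^{-\lambda_2|x|}$. If $\lambda_2\sqrt{1+a^2}\le\lambda_3$, then
$$|(f_a*\mu_a^{-1})(x)|\le c_2|a|\,e^{-\lambda_2|x|}\int e^{\lambda_3|t|}\,d|\mu^{-1}|(t).$$
For small $|a|$, the right side is at most $g(x)$. Therefore $g_a=g+f_a*\mu_a^{-1}$ is a probability density with
$$g_a\le2g,\qquad g_a*\mu_a=g*\mu_0.$$

Consider the DAG $1\to2$ with weight $a$, with $N_c=0$ and $N_x$ of density $g_a$. It generates
$$X=C_1(1,a)+C_2(0,1)+N_x.$$
By the convolution identity, this has the same distribution as the data from the empty DAG with measurement noise density $g$.

The effective noise satisfies $|N_j|\le\sqrt{1+a^2}\,|N_x|$. Since $g_a\le2g$, condition (2) holds once $\lambda\sqrt{1+a^2}\le\lambda_1$. It also holds for the empty DAG. Finally, $g$ is symmetric in the two coordinates, so exchanging them gives a model for $2\to1$ with the same distribution. ∎
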